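# SHARP MIXING CONDITIONS AND RATES IN THE LOCAL BAHADUR REPRESENTATION OF A CONDITIONAL QUANTILE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(X_i',Y_i)'$, $X_i\in R^d$, be stationary with α-mixing coefficients $O(k^{-r})$. A conditional quantile is estimated at a fixed point by a local polynomial of degree $p-1$ with bandwidth $h=c_0n^{-1/(2p+d)}$. Under regularity conditions, and assuming that $Y_i$ depends on the past only through $X_i$, Honda (2000) obtained the almost sure Bahadur remainder $O(h^{3p/2}(\log n)^{3/4})$ for $r>d+7+4d/p$. In the same setting, for kernels that are Lipschitz on the unit ball and positive at the origin, we obtain $O(h^{3p/2}(\log\log n)^{3/4})$ for $r>r_*$. Here $r_*=d/2$ if $p=1$, and $r_*=\max\{(d+1)/(p+1),(p+2d)/(3p)\}$ if $p\ge2$. This rate cannot be improved, and for $r<r_*$ even Honda's rate can fail. We also determine the best possible power of $h$ in the remainder for every $r>(d-1)/(2p+1)$, with and without the assumption on the past.

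*Key words and phrases:* Conditional quantile, local polynomial fitting, α-mixing process, Bahadur representation, nonsummable mixing coefficients, optimal rate.

## 1. Introduction

Suppose that $(X_1',Y_1)',\dots,(X_n',Y_n)'$ are observed from a stationary process with α-mixing coefficients $\alpha_k=O(k^{-r})$, where $X_i\in R^d$ and $Y_i\in R$. Fix $0<\tau<1$ and write $\theta(x)$ for the $\tau$-th quantile of $Y_i$ given $X_i=x$. We ask how accurately the local polynomial estimator of $\theta(x)$ is approximated by a linear statistic, and how the answer depends on $r$.

For sample quantiles of i.i.d. data the error has the exact order $(\log\log n/n)^{3/4}$; see Kiefer (1967). Local polynomial versions for i.i.d. data are due to Chaudhuri (1991), Hong (2003), and Guerre and Sabbah (2012), among others.

For α-mixing data, Honda (2000) fitted polynomials of degree $p-1$ with $h=c_0n^{-1/(2p+d)}$. His Theorem 2.1 gives the remainder $O(h^{3p/2}(\log n)^{3/4})$ when $Y_i$ depends on the past only through $X_i$ and $r>d+7+4d/p$. His Theorem 2.2 gives a slower rate without the assumption on the past. Cheng and De Gooijer (2009) studied local linear M-estimators, Hallin *et al.* (2009) random fields, and Wendler (2011) sample quantiles with $r\ge3$.

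The closest later work is Kong *et al.* (2010), who obtained $(\log n/(nh^d))^{3/4}$ uniformly in $x$ for general M-regression. In place of the assumption on the past they require bounded conditional densities of pairs of covariates given the responses. Their sufficient value of $r$ grows with the number of polynomial coefficients. Both they and Honda (2000) need much more than summability of $\alpha_k$, and their conditions are only shown to be sufficient.

We find the critical value of $r$ for the representation at a fixed point. For local linear fitting in Honda's setting, with a kernel bounded away from zero near the origin, his condition $r>3d+7$ becomes $r>(d+1)/3$, and no smaller number will do. Thus for $d=1$ the threshold falls from $10$ to $2/3$, and $\alpha_k$ need not be summable. For Lipschitz kernels we replace $\log n$ by $\log\log n$, which is best possible. Below the threshold, and also without the assumption on the past, we obtain upper and lower bounds with the same power of $h$. We do not determine the subpolynomial factors in those cases or at the threshold itself, and we do not treat uniformity in $x$.

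The assumptions and theorems are given in Section 2. Section 3 proves the upper bounds, and Section 4 constructs processes which attain them.

## 2. Local Bahadur representation and its optimality

The letters $c$ and $C$ stand for nonrandom positive constants which may change from line to line. The point $x$ and the integer $p\ge1$ are fixed. Put $\epsilon_i=Y_i-\theta(X_i)$ and $G(v,y)=P(\epsilon_i\le y\mid X_i=v)$. Let $\mathcal S_i$ be the σ-field generated by $X_j$, $j\le i$, and $Y_j$, $j<i$. Let $z(v)\in R^m$ list the monomials of degree less than $p$ in $v\in R^d$, beginning with $1$.

ASSUMPTION 1. For some $0<s\le p$ and some polynomial $\Pi$ of degree less than $p$, $\Pi(v)-\theta(v)=O(|v-x|^s)$ as $v\to x$.

ASSUMPTION 2. For $(v,y)$ near $(x,0)$, $G(v,y)$ has a density $g(v,y)$ in $y$, with $c\le g(v,0)\le C$ and $|g(v,y)-g(v,0)|\le C|y|^{1/2}$.

ASSUMPTION 3. The kernel $K$ is measurable, bounded and nonnegative, and vanishes outside $\{|v|\le1\}$. The bandwidth is $h=h_n=c_0n^{-1/(2s+d)}$.

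Write
$$K_i=K\Big(\frac{X_i-x}h\Big),\quad z_i=z\Big(\frac{X_i-x}h\Big),\quad b_i=\Pi(X_i)-\theta(X_i),\quad N=nh^d\asymp h^{-2s}.$$

ASSUMPTION 4. $E(K_1z_1z_1')\ge ch^dI_m$ for large $n$. For some $0\le\kappa\le d$, all small $y>0$ and all $i\ne j$,
$$P(|X_i-x|\le y)\le Cy^d,\qquad P(|X_i-x|\le y,\ |X_j-x|\le y)\le Cy^{d+\kappa}.$$

ASSUMPTION 5. $P(Y_i\le y\mid\mathcal S_i)=P(Y_i\le y\mid X_i)$ a.s. for all $y$ and $i$.

*Remark 2.1.* If $K$ is bounded away from zero near the origin, Honda's Assumptions 1 and 3–5 imply our Assumptions 1–4 with $s=p$ and $\kappa=1$. Our Assumption 5 is his Assumption 8. His Assumptions 2 and 6, which limit the number of zero residuals, are not needed. Uniformly bounded joint densities give $\kappa=d$, while $\kappa=0$ puts no restriction on pairs. The choice $s<p$ allows undersmoothing.

Define $\beta$ by $\Pi(v)=z((v-x)/h)'\beta$, and let $\hat\beta$ be any measurable minimizer over $\gamma\in R^m$ of
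$$\sum_{i=1}^nK_iH(Y_i-z_i'\gamma),\qquad H(y)=|y|+(2\tau-1)y.$$
Put
$$\hat A_n=\sum_{i=1}^nK_iz_iz_i'g(X_i,0),\qquad A_n=E\hat A_n,$$
$$T_n=\sum_{i=1}^nK_iz_i\big(2\tau-1\{\epsilon_i\le0\}-G(X_i,b_i)\big).$$
The remainder in (2.3) and (2.4) of Honda (2000) is
$$R_n=\hat\beta-\beta-A_n^{-1}T_n.$$

Our rates are expressed through one function. With $\omega=(2s+d)/(r+1)$ and $u\ge0$, let
$$\begin{aligned}\psi(u)&=s+\frac12\min_{0\le a\le\omega}\big[\{u\vee(ra-d)\}-a\big]\\&=\max\Big[s+\frac{u-\omega}2,\ \min\Big\{s+\frac u2-\frac{d+u}{2r},\ 2s-\omega\Big\}\Big].\end{aligned}\tag{2.1}$$
The second line holds because the minimum over $a$ is attained at $\omega$ or at $(d+u)/r$. Define
$$\sigma=s\wedge\psi(\kappa),\qquad\rho=\frac{3\sigma}2\wedge\psi(\kappa\vee\sigma),$$
$$r_0=\frac{d-\kappa}{2s+\kappa},\qquad r_*=\min\Big[\frac{s+d-\kappa}{s+\kappa},\ \max\Big\{\frac{d+\kappa}{s+\kappa},\frac{s+2d}{3s}\Big\}\Big]>r_0.$$
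By (2.1), $\sigma>0$ exactly when $r>r_0$, and $\sigma\to0$ as $r\downarrow r_0$. Moreover, $\sigma-s/2$ has the sign of $r-r_*$. The function $\psi$ is nondecreasing with Lipschitz constant $1/2$. Hence, for $r>r_0$, we have $\psi(\kappa\vee\sigma)\le3\sigma/2$ when $\sigma<s$, and
$$\rho\ge\sigma,\qquad\rho=\psi(\kappa\vee\sigma)<s+\sigma/2\quad\text{whenever }\rho<3s/2.\tag{2.2}$$

Let $l_n=\log\log n$ if $K$ is Lipschitz on $\{|v|\le1\}$, which includes the uniform kernel. Otherwise let $l_n=\log n$.

THEOREM 2.1. *Let Assumptions 1–5 hold, and let $\alpha_k\le Ck^{-r}$ with $r>r_0$. Then $\hat\beta-\beta=O(h^sl_n^{1/2})$ a.s., and*
$$\hat\beta-\beta=\hat A_n^{-1}T_n+O(h^{3s/2}l_n^{3/4})\quad a.s.\tag{2.3}$$
*If $r>r_*$, then*
$$R_n=O(h^{3s/2}l_n^{3/4})\quad a.s.\tag{2.4}$$
*If $r_0<r\le r_*$, then $R_n=O(h^{s+\sigma-\eta})$ a.s. for every $\eta>0$.*

The next theorem dispenses with Assumption 5.

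THEOREM 2.2. *Let Assumptions 1–4 hold, and let $\alpha_k\le Ck^{-r}$ with $r>r_0$. Then for every $\eta>0$,*
$$\hat\beta-\beta=O(h^{\sigma-\eta})\quad\text{and}\quad R_n=O(h^{\rho-\eta})\quad a.s.$$

None of the powers of $h$ in these bounds for $R_n$ can be increased.

THEOREM 2.3. *Fix $\tau,d,p,s,\kappa$ and $r>r_0$, and let Assumption 3 hold with $\int K>0$. For each statement below there is a stationary process which has that property and satisfies Assumptions 1–4 and $\alpha_k\le Ck^{-r}$.*

(i) *The observations are i.i.d., and $\limsup_nh^{-3s/2}(\log\log n)^{-3/4}|R_n|>0$ a.s.*

(ii) *(For $r<r_*$.) Assumption 5 holds, and $\limsup_nh^{-s-\sigma-\eta}|R_n|=\infty$ a.s. for every $\eta>0$.*

(iii) *(For $\rho<3s/2$.) $\limsup_nh^{-\rho-\eta}|R_n|=\infty$ a.s. for every $\eta>0$.*

Theorem 2.1 also gives asymptotic normality, even where (2.4) fails.

COROLLARY 2.1. *Let Assumptions 1–5 hold, and let $\alpha_k\le Ck^{-r}$ with $r>r_0$. Put $\Sigma_n=\tau(1-\tau)nE(K_1^2z_1z_1')$. Then*
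$$\Sigma_n^{-1/2}\{A_n(\hat\beta-\beta)-ET_n\}\xrightarrow{D}N_m(0,I_m).$$

*Remark 2.2.* For $s=p$ and $\kappa=1$, we have $r_0=(d-1)/(2p+1)$, and $r_*$ is the number in the abstract. The processes of Theorem 2.3 then satisfy Honda's Assumptions 1–7. If also $r\ge d+1$, then $\sigma=p$ and $\rho=3p/2-(d+p)/(2r)$. Thus the first of the three conditions on $r$ in Honda's Theorem 2.2 is sharp, and the other two can be replaced by $r\ge d+1$. For $d=1$ and $p=2$, his theorem needs $r>4$. At $r=5$ it gives the exponents below $16/7$, whereas $\rho=27/10$.

*Remark 2.3.* For $r\le r_0$, apply Theorem 2.3 with a mixing exponent slightly above $r_0$. It shows that there is no $\eta>0$ for which $R_n=O(h^{s+\eta})$ always holds under Assumptions 1–5, or for which $R_n=O(h^\eta)$ always holds under Assumptions 1–4.

## 3. Proofs

We take $x=0$ and put $Z_i=(X_i',\epsilon_i)'$ and $\hat t=\hat\beta-\beta$.

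In Honda (2000) the mixing term of an exponential inequality is multiplied by the number of cells in a grid. Lemma 3.1 avoids this loss. It uses the covariance inequality of Dehling and Philipp (1982): if random vectors $\xi_1,\xi_2$ have Euclidean norms at most $M^{1/2}$ and generate σ-fields with mixing coefficient $\alpha$, then
$$|E\xi_1'\xi_2-(E\xi_1)'E\xi_2|\le C\alpha M,\tag{3.1}$$
with $C$ independent of the dimension. We need it only for vectors with finitely many values. In that case it is Grothendieck's inequality applied to the matrix of covariances between indicators of atoms.

LEMMA 3.1. *Let $\alpha_k\le Ck^{-r}$ with $r>0$. For each $n$, let $0<\mu^2\le\nu\le1$, and let $B$ be a set with $P(Z_i\in B)\le C\mu$ and $P(Z_i\in B,Z_j\in B)\le C\nu$ for $i\ne j$. Let $\mathcal F$ consist of at most $n^C$ functions $f$ with $|f(i,\cdot)|\le C1_B$. Put*
$$V=n\mu+n\sum_{1\le k\le n^{1/(r+1)}}(\nu\wedge k^{-r}).$$
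*Then for every small $\eta>0$,*
$$P\Big(\max_{f\in\mathcal F}\Big|\sum_{i=1}^n\{f(i,Z_i)-Ef(i,Z_i)\}\Big|>C_\eta n^{8\eta}V^{1/2}\Big)\le C_\eta n^{-\eta}.$$

PROOF. Constants may depend on $\eta$. Set $f(i,\cdot)=0$ for $i>n$, and write $S_I(f)$ for the centered sum over $I$. Put
$$\ell=\lceil n^{1/(r+1)+7\eta}\rceil<n,\quad y=n^{7\eta}V^{1/2},\quad q=\ell n^{-1-7\eta},\quad L=\lceil n^\eta\rceil,$$
and cut the positive integers into blocks of length $\ell$. Covariances at lag $k$ are at most $C(\nu\wedge k^{-r})$ in absolute value. Since this bound is nonincreasing in $k$, a block sum of $f$ or of $1_B$ has variance at most $V_0=C\ell n^{7\eta-1}V$. Thus $V_0/y^2+\alpha_\ell\le Cq$.

We first show that if $I$ consists of $k$ consecutive blocks, then
$$P(|S_I(f)|>4y)\le Ckq.\tag{3.2}$$
This is a truncation bound of the Fuk–Nagaev type; compare Rio (1995). Let $W_1,W_2,\dots$ be the centered sums over alternate blocks of $I$. Let $W_j^*$ be $W_j$ clipped to $[-y,y]$, and let $e_j=E(W_j^*\mid W_1,\dots,W_{j-1})$. Then $P(W_j\ne W_j^*)\le V_0/y^2$, $|EW_j^*|\le V_0/y$, and
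$$E|e_j-EW_j^*|=\mathrm{Cov}\big(\mathrm{sign}(e_j-EW_j^*),W_j^*\big)\le4y\alpha_\ell.$$
Markov's inequality gives $P(\sum|e_j|>y)\le Ckq$. The martingale $\sum(W_j^*-e_j)$ has variance at most $kV_0$. Hence $P(|\sum W_j|>2y)\le Ckq$, and the two parities together give (3.2).

Next arrange the blocks, in order, as the leaves of an $L$-ary tree of the least height $J$ with $L^J\ell\ge n$. Then $J\le1+1/\eta$. Consider a node whose children contain $k$ blocks each. Call a child $I$ bad for $f$ if $|S_I(f)|>4y$. Number the children of one parity consecutively. Let $\mathcal F_j(a,b)$ be the set of $f$ with at least $2^j$ bad children among those numbered $a,\dots,b$, and put $M_j=|\mathcal F|L^{-j}$. Clearly
$$\mathcal F_{j+1}(a,b)\subset\bigcup_{a\le i<b}\big(\mathcal F_j(a,i)\cap\mathcal F_j(i+1,b)\big).\tag{3.3}$$

Let $\xi_1\in\{0,1\}^{\mathcal F}$ be the indicator vector of $\mathcal F_j(a,i)$ if this set has at most $M_j$ elements, and zero otherwise. Define $\xi_2$ likewise from $\mathcal F_j(i+1,b)$. These vectors depend on observations at least $\ell$ apart. By (3.2), each coordinate of $E\xi_2$ is at most $CLkq$. Therefore (3.1) gives $E\xi_1'\xi_2\le CM_jLkq$, and
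$$P(\xi_1'\xi_2>M_jL^{-2})\le CL^3kq.$$

Choose $j_0$, independent of $n$, with $M_{j_0}<1$. There are at most $L^3$ triples $(a,i,b)$, and at most $n/(k\ell)$ nodes at the level considered. So outside an event of probability $CL^6qn/\ell\le Cn^{-\eta}$, we have $\xi_1'\xi_2\le M_jL^{-2}$ for all nodes, parities, triples and $j<j_0$. Induction using (3.3) then gives $|\mathcal F_j(a,b)|\le M_j$ for $j\le j_0$. Thus, for every $f$, every node has fewer than $2^{j_0+1}$ bad children.

Let $m_t$ be the maximum of $|S_I(f)|$ over $f$ and the nodes $I$ of height $t$. We have shown that $m_{t+1}\le4Ly+2^{j_0+1}m_t$, so $m_J\le C(Ly+m_0)$. Chebyshev's inequality for the block sums of $1_B$ gives $m_0\le C(y+\ell\mu)$ outside an event of probability $Cqn/\ell$. Finally $V\ge cn^{2/(r+1)}\nu$, so $\ell\mu\le Cy$. □

We apply the lemma at the sample sizes $\bar n=2^k$ and include $n\in(\bar n/2,\bar n]$ in the index of $f$. For $0\le u\le s$, take $B=\{(v,y):|v|\le Ch,\ |y|\le Ch^u\}$, with no restriction on $y$ if $u=0$. We may take $\mu=h^{d+u}$ and $\nu=h^{d+(\kappa\vee u)}$. Since $n^{1/(r+1)}\asymp h^{-\omega}$,
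$$V\le n\mu+Cn\log n\max_{0\le a\le\omega}h^{-a}(\nu\wedge h^{ra})\le CN^2\{h^{2s+u}+h^{2\psi(\kappa\vee u)}\log n\}.$$
By the Borel–Cantelli lemma, for every $\eta>0$ the centered sums are a.s. uniformly
$$O\big(Nh^{-\eta}\{h^{s+u/2}+h^{\psi(\kappa\vee u)}\}\big),\quad\text{which is }O(Nh^{\sigma-\eta})\text{ for }u=0.\tag{3.4}$$

Let $\iota_i(t)=1\{\epsilon_i\le b_i+z_i't\}$ and
$$\Delta_n(t)=\sum_{i=1}^nK_iz_i\big(\iota_i(t)-1\{\epsilon_i\le0\}-G(X_i,b_i+z_i't)+\tau\big).$$
In subgradients and in suprema over $t$, we let $\iota_i(t)$ take any value in $[0,1]$ when $\epsilon_i=b_i+z_i't$. For small $t,t^*$ with $|t-t^*|\le n^{-2}$, and for any such values,
$$|\Delta_n(t)-\Delta_n(t^*)|\le C+C\Omega_n(t^*),\tag{3.5}$$
where
$$\Omega_n(t^*)=\sum_{i=1}^n1\{|X_i|\le h,\ |\epsilon_i-b_i-z_i't^*|\le Cn^{-2}\}.$$
Given $X_i$, each term of $\Omega_n$ has mean $O(n^{-2})$.

LEMMA 3.2. *Under the assumptions of Theorem 2.2, the following hold a.s. for every $\eta>0$. Eventually $\sum_{i\le n}1\{|X_i|\le h\}\le CN$ and $\hat A_n\ge cNI_m$. Both $\hat A_n-A_n$ and $T_n$ are $O(Nh^{\sigma-\eta})$. For each $0<u<\sigma$,*
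$$\sup_{|t|\le h^u}|\Delta_n(t)|=O(Nh^{\varphi(u)-\eta}),\qquad\varphi(u)=(s+u/2)\wedge\psi(\kappa\vee u)\wedge(u+\sigma).$$

PROOF. All but the last assertion follow from (3.4) with $u=0$, because $\sigma>0$ and $ET_n=O(Nh^s)$.

For the last, take an $n^{-2}$-net of $\{|t|\le h^u\}$. The variables
$$K_iz_i(\iota_i(t)-1\{\epsilon_i\le0\})\quad\text{and}\quad K_iz_i(G(X_i,b_i+z_i't)-\tau)$$
have the same mean. The first vanishes unless $|\epsilon_i|\le Ch^u$, as do the terms of $\Omega_n$, so (3.4) applies to them. The second is $h^u$ times a bounded function, to which (3.4) applies with $u=0$. Now use (3.5). □

Under Assumption 5 we use martingales, as Wu (2005) did for sample quantiles. Let $M$ be a sum of martingale differences bounded by $b$, and let $\langle M\rangle$ be the sum of their conditional variances. Freedman (1975) proved
$$P(|M|\ge y,\ \langle M\rangle\le V)\le2\exp\{-y^2/(2V+2by)\}.$$
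Hence, given at most $Q$ such sums with $b\le C$ and $Q\ge2$, outside an event of probability $Q^{-2}$ all those with $\langle M\rangle\le V$ satisfy
$$|M|\le C\{(V\log Q)^{1/2}+\log Q\}.\tag{3.6}$$
We apply this to vectors coordinatewise.

LEMMA 3.3. *Under the assumptions of Theorem 2.1, a.s. $|T_n|\le C(Nl_n)^{1/2}$ eventually. For fixed $B\ge1$ and $\delta=\delta_n=Bh^sl_n^{1/2}$,*
$$\sup_{|t|\le\delta}|\Delta_n(t)|=O\big((N\delta l_n)^{1/2}\big)\quad a.s.$$

PROOF. Put $T_n^0=\sum K_iz_i(\tau-1\{\epsilon_i\le0\})$. The $i$-th terms of $T_n^0$ and $\Delta_n(t)$ are $\mathcal S_{i+1}$-measurable and have mean zero given $\mathcal S_i$. By Lemma 3.2, eventually
$$|T_n-T_n^0|\le CN^{1/2},\qquad\langle T_n^0\rangle\le CN,\qquad\langle\Delta_n(t)\rangle\le CN\delta\quad(|t|\le\delta).$$
Let $n\in(\bar n/2,\bar n]$ and $t=\delta_nw$, with $w$ in an $\bar n^{-2}$-net of the unit ball. Apply (3.6) with $Q=\bar n^C$. It shows that $\Omega_n=O(\log n)$ on the net. Since $N\delta$ grows like a power of $n$, it also proves the lemma for $l_n=\log n$, in view of (3.5).

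Now let $K$ be Lipschitz on the unit ball. As $P(|X_1|\le h_n)$ is monotone in $n$, we can divide the integers of $(\bar n/2,\bar n]$ into $O(\log\bar n)$ intervals $[n_-,n_+]$ with
$$n_+-n_-\le\bar n/\log\bar n,\qquad P(h_{n_+}<|X_1|\le h_{n_-})\le h_{\bar n}^d/\log\bar n.$$
For such an interval, call $i\le n_+$ exceptional if $|X_i|\le h_{n_-}$ and either $i>n_-$ or $|X_i|>h_{n_+}$. By (3.4), eventually each interval has at most $CN/\log\bar n$ exceptional indices.

Let $n,\tilde n$ lie in one interval, and let $|w-\tilde w|\le1/\log\bar n$. A nonexceptional index either contributes to neither of $\Delta_n(\delta_nw)$ and $\Delta_{\tilde n}(\delta_{\tilde n}\tilde w)$, or lies in both samples and both windows. In the latter case the two values of $K_iz_i$ differ by $O(1/\log\bar n)$, and the two thresholds $b_i+z_i't$ differ by $O(\delta/\log\bar n)$. An exceptional index contributes conditional variance $O(\delta)$ to $\Delta$ and $O(1)$ to $T^0$. Therefore
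$$\big\langle\Delta_n(\delta_nw)-\Delta_{\tilde n}(\delta_{\tilde n}\tilde w)\big\rangle\le\frac{CN\delta}{\log\bar n},\qquad\langle T_n^0-T_{\tilde n}^0\rangle\le\frac{CN}{\log\bar n}.$$
By (3.6) with $Q=\bar n^C$, these differences are at most $C(N\delta)^{1/2}$ and $CN^{1/2}$ on the net.

It remains to treat one $\tilde n$ from each interval and $O((\log\bar n)^m)$ points $\tilde w$. For these we use (3.6) with $Q=(\log\bar n)^{m+2}$. All the exceptional probabilities are summable over $\bar n=2^k$. □

The next lemma is deterministic. As in Honda (2000), convexity localizes the estimator.

LEMMA 3.4. *Let Assumptions 1–3 hold and $h^s\le\delta\to0$. Suppose that $\sum_{i\le n}1\{|X_i|\le h\}=O(N)$, $\hat A_n\ge c_1NI_m$ and $|T_n|\le c_1N\delta/2$ for some $c_1>0$, and that $\bar\Delta_n=\sup_{|t|\le\delta}|\Delta_n(t)|=o(N\delta)$. Then eventually $|\hat t|\le\delta$, and*
$$\hat t=\hat A_n^{-1}T_n+O(\bar\Delta_n/N+\delta^{3/2}).$$

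PROOF. The subgradients of half the objective function at $\beta+t$ are the vectors $\sum K_iz_i(\iota_i(t)-\tau)$. By Assumption 2, for $|t|\le\delta$ they equal
$$\hat A_nt-T_n+\Delta_n(t)+O(N\delta^{3/2}).\tag{3.7}$$
On $|t|=\delta$ their inner product with $t$ is eventually positive. By convexity no minimizer lies outside this sphere. Since zero is a subgradient at $\hat t$, (3.7) gives the result. □

PROOF OF THEOREM 2.1. By Lemmas 3.2 and 3.3, Lemma 3.4 applies with $\delta=Bh^sl_n^{1/2}$ and $B$ large. This gives the bound on $\hat t$ and (2.3). Furthermore,
$$(\hat A_n^{-1}-A_n^{-1})T_n=\hat A_n^{-1}(A_n-\hat A_n)A_n^{-1}T_n=O(h^{s+\sigma-\eta})\quad\text{a.s.}$$
for every $\eta>0$. The other assertions follow because $\sigma>s/2$ exactly when $r>r_*$. □

PROOF OF THEOREM 2.2. For $0<u<\sigma$ we have $\varphi(u)>u$. By Lemma 3.2, Lemma 3.4 applies with $\delta=h^u$. It gives $\hat t=O(h^u)$ and, after $\hat A_n$ is replaced by $A_n$,
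$$R_n=O(h^{\varphi(u)-\eta}+h^{3u/2}+h^{2\sigma-\eta})\quad\text{a.s.}$$
As $u\uparrow\sigma$, $\varphi(u)\wedge(3u/2)$ tends to $\rho$. □

PROOF OF COROLLARY 2.1. Assumption 4 and the Cauchy–Schwarz inequality give $\Sigma_n\ge cNI_m$. By Theorem 2.1, $A_nR_n=o(N^{1/2})$ a.s. By (3.4), a.s. $T_n-ET_n-T_n^0=O(Nh^{s+\sigma-\eta})=o(N^{1/2})$, and the conditional covariance matrices of the terms of $T_n^0$ sum to $\Sigma_n+o(N)$. These terms are bounded, so the conditional Lindeberg condition holds. The martingale central limit theorem (Hall and Heyde (1980), Corollary 3.1) completes the proof. □

## 4. Lower bounds

We prove Theorem 2.3, again with $x=0$. In all the examples $Y_i=\epsilon_i$, and $Z_i$ has the uniform law $U$ on $\{|v|\le1\}\times[-\tau,1-\tau]$. Thus $\theta=\Pi=0$ and $g=1$. Since $\int K>0$, the matrices $\int Kzz'$ and $\int K^2zz'$ are positive definite. Of Assumptions 1–4, only the bound for pairs remains to be checked.

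Put
$$f_t(v,y)=K(v/h)z(v/h)\big(1\{y\le z(v/h)'t\}-1\{y\le0\}\big),$$
$$D_n(t)=\sum_{i=1}^nf_t(Z_i)-n\int f_t\,dU.$$
For small $t$, $n\int f_t\,dU=A_nt$. Our samples have joint densities, so a.s. at most $m$ residuals vanish. As zero is a subgradient at $\hat t$, and $\hat t\to0$,
$$A_nR_n=-D_n(\hat t)+O(1)\quad\text{a.s.}\tag{4.1}$$

We use two facts on independent variables.

(a) Suppose that at most $n$ variables $Z_i$ are independent and that the conditional densities of $\epsilon_i$ given $X_i$ are at most $n$. Let $\mathcal P$ be a set of pairs $(t_1,t_2)$ in the unit ball on which $\sum E|f_{t_1}(Z_i)-f_{t_2}(Z_i)|^2\le V$. Outside an event of probability $1/n$, the centered sums of $f_{t_1}-f_{t_2}$ are at most $C\{(V\log n)^{1/2}+\log n\}$ on $\mathcal P$. This follows from (3.6) on an $n^{-2}$-net of $\mathcal P$ and the bracketing in (3.5), since the counts $\Omega_n$ have bounded means.

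(b) Let a sum of independent variables, each bounded by $b$, have variance $V$. By the Berry–Esseen theorem, its distribution function is within $CbV^{-1/2}$ of the normal one with the same mean and variance. In particular, the sum lies in $[-y,y]$ with probability at most $C(y+b)V^{-1/2}$.

PROOF OF THEOREM 2.3 (i). Let the $Z_i$ be i.i.d. with law $U$, so that Assumptions 1–5 hold. Take $n=n_j=\lceil\exp(j^2)\rceil$, $l=\log\log n$ and $\gamma=h^{s/2}$. Put
$$\mathcal I=(n_{j-1},n_j],\qquad\mathcal J=\{i\in\mathcal I:\epsilon_i\in[-\tau\gamma,(1-\tau)\gamma]\},$$
$$t_0=A_n^{-1}\sum_{i\in\mathcal I\setminus\mathcal J}K_iz_i(\tau-1\{\epsilon_i\le0\}).$$
Let $D^*(t)$ be the part of the centered sum $D_n(t)$ with $i\in\mathcal I$.

The vector $A_n^{-1}T_n-t_0$ is a sum of independent centered terms, with second moment $O(h^{2s}(e^{-2j}+\gamma))$. Chebyshev's inequality, the Borel–Cantelli lemma and Theorem 2.1 show that a.s., eventually,
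$$|\hat t-t_0|\le h^s(\log n)^{-2},\qquad|t_0|\le h^s\log n.$$
Apply (a) with $V=CNh^s(\log n)^{-2}$ to $D_n(\hat t)-D_n(t_0)$, and with $V=Ce^{-2j}Nh^s\log n$ to $D_n(t_0)-D^*(t_0)$. We obtain
$$D_n(\hat t)=D^*(t_0)+o\big((Nh^s)^{1/2}\big)\quad\text{a.s.}\tag{4.2}$$

Let $\mathcal G$ be generated by $\mathcal J$, the $X_i$ with $i\in\mathcal I$, and the $\epsilon_i$ with $i\in\mathcal I\setminus\mathcal J$. For small $c$ and large $j$, the $\mathcal G$-measurable event
$$ch^sl^{1/2}\le|t_0|\le h^s\log n,\qquad\sum_{i\in\mathcal J}K_i^2z_iz_i'\ge cN\gamma I_m\tag{4.3}$$
has probability at least $(\log n)^{-1/4}$. Indeed, by (b) for the first coordinate of $A_nt_0$, the first inequality has probability at least $(\log n)^{-1/8}$. By Chebyshev's inequality the other two fail with probability $O((\log n)^{-2})$.

Given $\mathcal G$, the $\epsilon_i$ with $i\in\mathcal J$ are independent and uniform on $[-\tau\gamma,(1-\tau)\gamma]$. On (4.3) we have $t_0=o(\gamma)$, so the first coordinate of $D^*(t_0)$ has conditional variance at least
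$$\frac c\gamma\sum_{i\in\mathcal J}K_i^2|z_i't_0|\ge\frac c{\gamma|t_0|}\sum_{i\in\mathcal J}K_i^2(z_i't_0)^2\ge cNh^sl^{1/2}.$$
By (b), whatever the conditional mean, $|D^*(t_0)|\ge c(Nh^s)^{1/2}l^{3/4}$ with conditional probability at least $(\log n)^{-1/4}$, if $c$ is small. These events are independent for different $j$, and their probabilities are at least $(\log n_j)^{-1/2}\sim1/j$. So infinitely many occur a.s. Since $(Nh^s)^{1/2}/N\asymp h^{3s/2}$, (4.1) and (4.2) give (i). □

For (ii) and (iii) we superpose independent, rarely active processes on widely separated scales. This is a familiar device in counterexamples under strong mixing; see Herrndorf (1983).

The construction has stages $j=1,2,\dots$, with rapidly increasing sample sizes $n=n_j$ and $h=h_{n_j}$. Each stage has one or two layers. A layer $\lambda$ carries an exponent $u$ and the uniform law $Q_\lambda$ on one of the sets
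$$\text{type 1:}\quad\{|v|\le h\}\times[(1-\tau)/2,\,1-\tau],\quad\text{with }u=0,$$
$$\text{type 2:}\quad\{|v|\le h\}\times[-\tau h^u,\,(1-\tau)h^u].$$
Type 1 moves the linear term. Type 2 changes the density of the errors near zero.

For (ii), each stage has one layer, of type 2 with $u=0$, and we put $(\sigma_0,\rho_0)=(s,s+\sigma)$. For (iii), each stage has a layer of type 2 with $u=\sigma$, and also a layer of type 1 if $\sigma<s$. In this case we put $(\sigma_0,\rho_0)=(\sigma,\rho)$. By the definition of $\sigma$ and (2.2), every layer satisfies
$$u\le\psi_\lambda<s+u/2,\qquad\text{where }\psi_\lambda=\psi(\kappa\vee u)\ge\sigma.\tag{4.4}$$

Let $a$ attain the minimum in (2.1) at $\kappa\vee u$, and put $\tilde a=\frac12\{d+(\kappa\vee u)-ra\}_+$. Then
$$2\psi_\lambda=2s-d+ra+2\tilde a-a,\qquad ra+2\tilde a\ge d+\kappa,\qquad ra+\tilde a\ge d+u,\qquad a>\tilde a.$$
The first two relations are immediate, and so is the third if $\tilde a=0$. If $\tilde a>0$, then $a=\omega$, so $ra+\tilde a=d+\psi_\lambda\ge d+u$. The fourth follows from the first, the third and (4.4).

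Give the layer the parameters
$$\ell=h^{-a}(\log n)^{-2},\qquad w=h^{ra}/\log n,\qquad\pi=h^{\tilde a}/\log n,\qquad\mu_\lambda=w\pi.$$
The relations above and $a\le\omega$ imply
$$w\ell^r\le\frac1{\log n},\qquad w\pi^2\le\frac{h^{d+\kappa}}{\log n},\qquad\mu_\lambda Q_\lambda\le\frac C{\log n}U,\tag{4.5}$$
$$\ell\pi\to\infty,\qquad nw/\ell\to\infty,\qquad n\ell w\pi^2\asymp N^2h^{2\psi_\lambda}(\log n)^{-5}.\tag{4.6}$$
Take $\sum_j1/\log n_j$ so small that $\sum_\lambda\pi_\lambda\le1$ and $\sum_\lambda\mu_\lambda Q_\lambda\le U/2$. The probability measure
$$Q_0=\frac{U-\sum_\lambda\mu_\lambda Q_\lambda}{1-\sum_\lambda\mu_\lambda}$$
then lies between $U/2$ and $2U$.

For each layer let $\chi_i^\lambda\in\{0,1\}$ be a stationary Markov chain. At each step it is redrawn from the Bernoulli$(w)$ law with probability $1/\ell$, and is otherwise unchanged. Let $\zeta_i$ be i.i.d., equal to $\lambda$ with probability $\pi_\lambda$ and to $0$ with the remaining probability. All these sequences are independent. Give time $i$ the label $\lambda$ if $\zeta_i=\lambda$ and $\chi_i^\lambda=1$, and the label $0$ if there is no such $\lambda$. Given the σ-field $\mathcal H$ of these sequences, draw the $Z_i$ independently from the laws $Q$ indexed by their labels.

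LEMMA 4.1. *The process is stationary with marginal law $U$, and satisfies Assumptions 1–4 and $\alpha_k\le Ck^{-r}$. In case (ii) it satisfies Assumption 5.*

PROOF. The marginal law is $U$ by the choice of $Q_0$. The variable $Z_i$ is a function of the chains at time $i$ and of i.i.d. variables. Mixing coefficients are subadditive over independent sequences (Bradley (2005), Section 5). Hence (4.5) gives
$$\alpha_k\le\sum_\lambda2w(1-1/\ell)^k\le Ck^{-r}\sum_\lambda w\ell^r\le Ck^{-r}.$$
In $P(|X_i|\le y,|X_k|\le y)$, $i\ne k$, the cases in which a label is $0$ or the labels differ contribute at most $5y^{2d}$. Equal nonzero labels contribute at most
$$\sum_\lambda w\pi^2\{1\wedge(y/h)\}^{2d}\le\sum_\lambda w\pi^2(y/h)^{d+\kappa}\le Cy^{d+\kappa}.$$
In case (ii), every $Q_\lambda$ and $Q_0$ is a product whose second factor is uniform on $[-\tau,1-\tau]$. So the $\epsilon_i$ are i.i.d. and independent of the covariates. □

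From now on $n=n_j\to\infty$. Write $W\preceq h^b$ if $P(|W|\le h^{b-\eta})\to1$ for every $\eta>0$. Write $W\succeq h^b$ if $P(|W|\ge h^{b+\eta})\to1$ for every $\eta>0$. Let $\xi_\lambda$ be the number of labels $\lambda$ in $[1,n]$, minus $n\mu_\lambda$.

LEMMA 4.2. *For the layers of stage $j$, $\xi_\lambda/N\preceq h^{\psi_\lambda}$ and $\xi_\lambda/N\succeq h^{\psi_\lambda}$.*

PROOF. For any layer, the indicators of its label have covariance $\pi^2w(1-w)(1-1/\ell)^k$ at lag $k\ge1$. Hence
$$E\xi_\lambda^2\le nw\pi+2n\ell w\pi^2,\tag{4.7}$$
and (4.6) gives the upper bound.

The times at which the chain is redrawn divide time into cycles with i.i.d. geometric lengths of mean $\ell$. Call a complete cycle in $[1,n]$ good if it contains between $\ell\pi/2$ and $3\ell\pi$ times with $\zeta_i=\lambda$. Since $\ell\pi\to\infty$ and $n/\ell\to\infty$, there are at least $cn/\ell$ good cycles with probability tending to one. Condition on everything that determines the labels except the values of the chain on the good cycles. Then $\xi_\lambda$ is a constant plus a sum of independent variables bounded by $3\ell\pi$, with variance at least $cn\ell w\pi^2$. By (b),
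$$P(|\xi_\lambda|\le y)\le Cy(n\ell w\pi^2)^{-1/2}+C(nw/\ell)^{-1/2}+o(1).$$
Now use (4.6). □

PROOF OF THEOREM 2.3 (ii) AND (iii). The conditional laws of $Z_1,\dots,Z_n$ given $\mathcal H$ sum to
$$nU+\sum_\lambda\xi_\lambda(Q_\lambda-Q_0)=nU+\sum_{\lambda\text{ of stage }j}\xi_\lambda Q_\lambda+\Gamma,\tag{4.8}$$
which defines the signed measure $\Gamma$.

We choose the $n_j$ so sparse that two further properties hold. First, $n_j$ times the sum of $\mu_\lambda$ over later stages tends to zero. Then, with probability tending to one, no later label occurs in $[1,n]$. Second, the earlier stages contribute to $|\Gamma|$ at most $O_P(n^{1/2}\log n)U$. This is possible by (4.7), because their parameters are fixed before $n_j$ is chosen. The current stage contributes at most $2\sum|\xi_\lambda|U$. Thus, with probability tending to one, $|\Gamma|$ is at most $WU$ plus a measure of mass at most one, where by Lemma 4.2
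$$h^dW/N\preceq h^{\sigma+d/2}.\tag{4.9}$$

We next show that
$$T_n/N\succeq h^{\sigma_0}.\tag{4.10}$$
Given $\mathcal H$, the first coordinate of $T_n$ is a sum of bounded independent variables. Its conditional variance is $O_P(N)$. With probability tending to one, at least $n/4$ labels are $0$, and then this variance is at least $cN$. If $\sigma_0=s$, (4.10) follows from (b).

If $\sigma_0<s$, the stage has a layer of type 1; denote its $\xi_\lambda$ by $\xi_{(1)}$. Both $U$ and the law of type 2 give mean zero to the terms of $T_n$. By (4.8), the conditional mean of the first coordinate is therefore
$$\tau\bar K\xi_{(1)}+O_P(h^dW+1),$$
where $\bar K>0$ is the average of $K$ on the unit ball. Lemma 4.2 gives $\xi_{(1)}/N\succeq h^\sigma$. Since $\sigma<s$, this and (4.9) prove (4.10).

Theorems 2.1 and 2.2 give $\hat t\preceq h^{\sigma_0}$. Apply (a) conditionally on $\mathcal H$, with $t_2=0$ and $|t_1|\le h^{\sigma_0-\eta}$. We can take for $V$ a constant times the conditional expected number of $i\le n$ with $|X_i|\le h$ and $|\epsilon_i|\le Ch^{\sigma_0-\eta}$. This number is $O_P(Nh^{\sigma_0-\eta})$.

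For small $t$, $f_t$ vanishes on the set of type 1, and $\int|f_t|\,dU\le Ch^d|t|$. Let $\lambda$ now denote the layer of type 2 at stage $j$. By (4.1), (4.8) and (4.9),
$$\frac1N\Big(A_nR_n+\xi_\lambda\int f_{\hat t}\,dQ_\lambda\Big)\preceq h^{\rho_1},\qquad\rho_1=\Big(s+\frac{\sigma_0}2\Big)\wedge\Big(\sigma+\sigma_0+\frac d2\Big).\tag{4.11}$$
Here $\rho_1>\rho_0$. In case (ii) this follows from $\sigma<s/2$, and in case (iii) from (2.2) and $\rho\le3\sigma/2$.

Since $t'f_t\ge0$, there is no cancellation in the main term:
$$t'\int f_t\,dQ_\lambda\ge c\int K(v)|z(v)'t|\,\big(h^{-u}|z(v)'t|\wedge1\big)\,dv\ge c|t|\big(h^{-u}|t|\wedge1\big).\tag{4.12}$$
The last step uses $|z(v)'t|\le C|t|$ and the positive definiteness of $\int Kzz'$.

Fix $\eta_0>0$, and let $E_j=\{|R_n|\le h^{\rho_0+\eta_0}\}$. Choose $\eta>0$ with $3\eta<\eta_0\wedge(\rho_1-\rho_0)$. Since $\rho_0\ge\sigma_0$, (4.10) shows that $|\hat t|\ge h^{\sigma_0+\eta}$ on $E_j$, apart from an event of probability tending to zero. We have $u\le\sigma_0$ and $\psi_\lambda+\sigma_0-u=\rho_0$. Hence Lemma 4.2, (4.11) and (4.12) give, apart from another such event,
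$$|R_n|\ge ch^{\rho_0+2\eta}-Ch^{\rho_1-\eta}>h^{\rho_0+\eta_0}\quad\text{on }E_j$$
for large $j$. This contradicts the definition of $E_j$, so $P(E_j)\to0$. Therefore a.s. $|R_n|>h^{\rho_0+\eta_0}$ infinitely often. As $\eta_0$ is arbitrary, (ii) and (iii) follow. □
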